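# Inference on average welfare with unknown utility: sharp rates in stationary logit models

Claude

*Autonomous unpublished manuscript*

## 1 Set-Up

### 1.1 Motivating examples

The target of this paper is the weighted average welfare cost

$$\theta_0=\mathbb{E}\,w(x)C(x), \tag{1}$$

where $x\in\mathcal X$ is the state, $w$ is a known weight with $|w|\le 1$, and $C(x)$ is the lifetime welfare that an agent in state $x$ loses from a permanent tax or ban. The agent's per-period utility is an unknown function.

The agent picks $a$ from a finite set $\mathcal A$ and receives $u(x,a)+\epsilon(a)$. The shocks are i.i.d. type-I extreme value with mean zero and unit scale, and the discount factor $\beta\in(0,1)$ is known. The next state is drawn from $f(dx'|x,a)$, and we write $f_ag(x)=\int g(x')f(dx'|x,a)$. The value function and the conditional choice probabilities (CCPs) satisfy

$$V(x)=\log\sum_a e^{u(x,a)+\beta f_aV(x)},\qquad p(a|x)=e^{u(x,a)+\beta f_aV(x)-V(x)}.$$

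A reform subtracts a known amount $\tau(x,a)\in[0,\infty]$ from utility in every period, where $\tau=\infty$ is a ban. Let $V^\tau$ be the value after the agent reoptimizes, and let $C=V-V^\tau$. Substituting $p$ into the Bellman equation for $V^\tau$ gives

$$e^{-C(x)}=\sum_a p(a|x)\,e^{-\tau(x,a)-\beta f_aC(x)}. \tag{2}$$

Thus $C$ is identified without knowledge of $u$, as in Hotz and Miller (1993) and Kalouptsidi et al. (2021).

The leading example is average welfare itself. Normalize an outside option to $u(x,0)=0$ and ban every other action. Then $V^\tau=0$, so $C=V$ and $\theta_0=\mathbb E\,w(x)V(x)$. A second example is the removal of one product in some states. A third is the burden of a tax before any rebate.

Chernozhukov, Newey and Semenova (2019), henceforth CNS, study $\mathbb E\,w(x)V(x)$ when utility is known up to a finite-dimensional parameter. Under stationarity their bias correction uses a weight that is bounded in any dimension, and they require CCP estimates of accuracy $o(N^{-1/4})$. With a high-dimensional state, it is as natural to leave utility nonparametric as it is the CCPs. We ask what two of their conditions, stationarity and a bounded value function, deliver in that case.

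Suppose that we observe $N$ i.i.d. stationary transitions and that $0\le C\le M$ for a constant $M>\log(1/\beta)$. The answer depends on one number,

$$r=\sup_{0<s\le\beta}\frac{\log(\beta/s)+M(1-s)}{\log(1/s)}. \tag{3}$$

Let $\delta\in[N^{-1/2},1/2]$ bound the Hellinger error of a first-stage estimate of the law of a transition. We impose no further condition on overlap, mixing or dimension, and prove the following worst-case statements.

1. If $r\ne2$, the minimax error for $\theta_0$ is of exact order $N^{-1/2}+\delta^{2/r}$.
2. If $r<2$, uniform asymptotic linearity is attainable if and only if $\delta=o(N^{-r/4})$.
3. If $r>2$, no estimator is uniformly root-$N$ consistent, even with known transitions and $O(\log N)$ states.

The ratio in (3) exceeds one for small $s$ and tends to one as $s\to0$, so the supremum is attained. We have $1<r<1+M$, and $r\to1+M$ as $\beta\to1$. Rearranging (3) shows that $r<2$ if and only if

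$$M<M^*(\beta):=\min_{0<s\le\beta}\frac{\log(1/(\beta s))}{1-s}.$$

The threshold $M^*(\beta)$ exceeds $1$ for every $\beta$ and tends to $1$ as $\beta\to1$. It equals $1.53$, $1.36$ and $1.15$ at $\beta=0.9$, $0.95$ and $0.99$. At $\beta=0.95$, the bounds $M=0.1,\ 0.5,\ 1,\ 3$ give $r=1.02,\ 1.29,\ 1.70,\ 3.46$.

So a reform that costs no agent more than one unit of the logit scale admits root-$N$ inference with a slower-than-parametric first stage. Above $M^*(\beta)$, uniform root-$N$ inference needs further restrictions, for example on utility or on coverage.

### 1.2 Orthogonality with respect to the CCPs and the transition density

**ASSUMPTION 1** (Stationarity and bounded cost). *The state space is standard Borel. The observation $z=(x,a,x')$ has law $P=\pi(dx)\,p(a|x)\,f(dx'|x,a)$, with $p>0$ and $x'\sim\pi$. Equation (2) has a solution with $0\le C\le M$, where $M>\log(1/\beta)$.*

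Let $\mathcal M$ be the set of such models. The bounded solution of (2) is unique, because (2) is a contraction in the sup norm. Define

$$\rho(x,a)=e^{C(x)-\tau(x,a)-\beta f_aC(x)}\le e^{C(x)},\qquad q(a|x)=p(a|x)\rho(x,a).$$

Then $q$ is the post-reform CCP. The post-reform transition operator and its resolvent are

$$Qg(x)=\mathbb E[\rho(x,a)g(x')|x],\qquad R=\sum_{t\ge0}\beta^tQ^t .$$

Extend the data to a two-sided stationary process, write $\rho_t=\rho(x_t,a_t)$, and set

$$\lambda(x)=\sum_{t\ge0}\beta^t\,\mathbb E[w(x_{-t})\rho_{-t}\cdots\rho_{-1}\mid x_0=x]. \tag{4}$$

The series converges in $L^1(\pi)$, and stationarity gives

$$\int\lambda g\,d\pi=\int w\,Rg\,d\pi\quad\text{for all bounded } g. \tag{5}$$

The orthogonal moment is

$$m(z)=w(x)C(x)+\lambda(x)\xi(z),\qquad \xi(z)=1-\rho(x,a)+\beta\rho(x,a)\big(C(x')-f_aC(x)\big). \tag{6}$$

Since $\mathbb E[\xi|x]=0$, we have $\mathbb Em(z)=\theta_0$.

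Corrections of this type are not new. Van der Laan, Bibaut and Kallus (2025) derive them for nonparametric rewards, including restricted action sets. They assume that the state and transition densities are bounded above and away from zero.

### 1.3 The tail of the dynamic weight

With $\rho\equiv1$, (4) is the weight of CNS. With unknown utility it contains products of likelihood ratios, because the reform can lead agents to states that are rare in the data. It is still bounded if $\sup C<\log(1/\beta)$, since $\beta\rho$ is then bounded away from one. This is why we take $M>\log(1/\beta)$.

Coverage is usually assumed. Hao et al. (2026) bound the occupancy ratio. Mehrabi and Wager (2024) assume a polynomial tail for it, with a known behavior policy, and truncate the weights. We borrow their truncation, but derive the tail. Agents who move far from their observed behavior must pay for doing so, and $M$ caps what they pay.

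The closest precedent is Liu (2026, Section 6). In offline reinforcement learning, that paper bounds the occupancy of a KL-regularized optimum by a power of the reference policy's occupancy, and gives chain examples with unbounded ratios. Equation (2) is a KL-regularized control problem with reference policy $p$, so we claim no novelty for polynomial coverage as such.

Theorem 1 below finds the exact tail index relative to the stationary law, for each $\beta$, under a bound on lifetime cost alone. Theorems 2–4 give the resulting limits of inference when both $p$ and $f$ are estimated. The limiting threshold $1$ is the constant in the lemma of Khas'minskii (1959), and (4) is a conditional perpetuity of the kind studied by Kesten (1973).

## 2 Asymptotic Theory

Let $k=r/(r-1)$. Positive constants $c,K$ depend only on $\beta$, $M$ and any auxiliary exponent, and may change from line to line. They do not depend on $\mathcal X,\mathcal A,\tau,w$ or the model. The word "uniformly" refers to all of these and to the first stage. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

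**ASSUMPTION 2** (Quality of the first stage). *A model $\widehat P=(\widehat\pi,\widehat p,\widehat f)\in\mathcal M$, fitted on an auxiliary sample and treated as fixed, satisfies $H(P,\widehat P)\le\delta$ for a known $\delta\in[N^{-1/2},1/2]$.*

This is a structure-agnostic condition in the sense of Balakrishnan et al. (2023). It concerns the whole law, including $\pi$. Any raw estimate within $\delta/2$ of $P$ can be replaced by an element of $\mathcal M$ within $\delta/2$ of it. We do not study the cost of this computation.

Hats denote objects computed in the model $\widehat P$. Let $T$ be the smallest $t\ge 0$ with $\widehat\pi(|\widehat\lambda|>t)\le\delta^2$, and let $\widetilde\lambda$ be $\widehat\lambda$ clipped to $[-T,T]$. The estimator is

$$\widehat\theta=\frac1N\sum_{i=1}^N\widehat m(z_i),\qquad \widehat m(z)=w(x)\widehat C(x)+\widetilde\lambda(x)\widehat\xi(z).$$

**Theorem 1** (Tail of the dynamic weight). *Let Assumption 1 hold.*

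*(a) For measurable $0\le g\le1$,*

$$\int|\lambda|g\,d\pi\le\int Rg\,d\pi\le K\Big(\int g\,d\pi\Big)^{1/r}.$$

*In particular, $\pi(|\lambda|>y)\le Ky^{-k}$ for all $y>0$.*

*(b) For each $\ell>r$, $\|Rg\|_{L^\ell(\pi)}\le K\|g\|_{L^\ell(\pi)}$.*

*(c) In the average welfare example with $w=1$, some model in $\mathcal M$ has $\pi(\lambda>y)\ge cy^{-k}$ for all $y\ge1$.*

*Hence $\lambda$ is square integrable in every model if and only if $M<M^*(\beta)$.*

**Theorem 2** (Rate of convergence). *Under Assumptions 1 and 2, if $r\neq2$,*

$$\big(\mathbb E(\widehat\theta-\theta_0)^2\big)^{1/2}\le K\big(N^{-1/2}+\delta^{2/r}\big).$$

*If $r=2$, the same bound holds with $N^{-1/2}$ replaced by $(\log(1/\delta)/N)^{1/2}$.*

**Theorem 3** (Asymptotic linearity). *Let Assumptions 1 and 2 hold with $M<M^*(\beta)$ and $\delta=o(N^{-r/4})$.*

*(a) Uniformly,*

$$\widehat\theta=\frac1N\sum_{i=1}^N m(z_i)+o_P(N^{-1/2}). \tag{7}$$

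*The sample variance of $\widehat m$ is consistent for $\sigma^2=\operatorname{Var}m(z)$. The Wald interval is uniformly asymptotically valid over models with $\sigma^2$ bounded away from zero.*

*(b) If $C\le M_0<1$, then*

$$\sigma^2\le\frac{3\,\mathbb EC(x)}{(1-\beta)(1-M_0)}.$$

**Theorem 4** (Lower bound). *Consider the average welfare example with two actions and $w=1$.*

*(a) For each $N$ and $\delta\in[N^{-1/2},1/2]$, there are a finite state space and $\widehat P\in\mathcal M$ such that every estimator $\widetilde\theta$ satisfies*

$$\sup_{P\in\mathcal M:\ H(P,\widehat P)\le\delta}P\Big(|\widetilde\theta-\theta_0|\ge c\,(N^{-1/2}+\delta^{2/r})\Big)\ge\frac14 .$$

*(b) If $r<2$ and $\limsup_N N^{r/4}\delta>0$, no estimator satisfies (7) uniformly under Assumptions 1 and 2.*

*(c) There are two models with $O(\log N)$ states such that every estimator has error at least $cN^{-1/r}$, with probability at least $1/4$, under one of them.*

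*All three statements remain true if $\pi$ and $f$ are known.*

For $r=2$ our bounds leave a gap of at most $\sqrt{\log(1/\delta)}$. We do not claim that (6) is semiparametrically efficient, since stationarity is an overidentifying restriction.

**Remark 1** (Few states). Suppose $|\mathcal A|\ge2$ is fixed and there are at most $S$ states, where $S=N^{o(1)}$ and $S/\log N\to\infty$. The empirical law of half the sample has $\mathbb EH^2=O(S^2/N)$. Assumption 2 therefore holds with $\delta=SN^{-1/2}\log N$ with probability tending to one. By Theorem 2 and the proof of Theorem 4, the minimax rate in probability is $N^{-\min(1/2,\,1/r)+o(1)}$.

**Remark 2** (Overlap does not help). If the ban may be confined to a subset of states, Theorem 4 holds with all CCPs in $[c,1-c]$. This is shown at the end of the Appendix.

## 3 Appendix

Write $\mathbb E_x$ and $\mathbb P_x$ for the observed process started at $x_0=x$, and let $Z_t=\beta^t\rho_0\cdots\rho_{t-1}$, with $Z_0=1$. Then $\mathbb E_xZ_tg(x_t)=\beta^tQ^tg(x)$, and in particular $\mathbb E_xZ_t=\beta^t$. When $x$ is fixed we abbreviate $p(a|x),q(a|x),\rho(x,a)$ to $p_a,q_a,\rho_a$.

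**Lemma 5** (A supermartingale). *Fix $x$, and let $v=C(x)$ and $y_a=\beta f_aC(x)$. Then*

$$\rho_a\le e^{v-y_a},\qquad \bar y:=\sum_aq_ay_a\le v, \tag{8}$$

*and $\mathbb E[(\beta\rho)^kC(x')|x]\le C(x)$. Hence $Z_t^kC(x_t)$ is a nonnegative supermartingale.*

*Proof.* Step 1. The first inequality in (8) holds because $\tau\ge0$. The second follows from

$$0\le \mathrm{KL}(q\|p)=\sum_aq_a\log\rho_a\le v-\bar y.$$

Step 2. Let $\alpha=k-1=1/(r-1)$ and $\chi(y)=\max_{0\le t\le y}te^{-\alpha t}$. This function equals $ye^{-\alpha y}$ on $[0,1/\alpha]$ and is constant afterwards, so it is concave. By (8) and Jensen's inequality,

$$\mathbb E[(\beta\rho)^kC(x')|x]=\beta^\alpha\sum_aq_a\rho_a^\alpha y_a\le\beta^\alpha e^{\alpha v}\chi(\bar y).$$

If $\bar y=0$ we are done. Otherwise $\chi(\bar y)=sv\,e^{-\alpha sv}$ for some $s\in(0,1]$ with $sv\le\bar y\le\beta M$. The right side then equals

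$$v\,\big[\beta s^{r-1}e^{v(1-s)}\big]^\alpha .$$

Step 3. We show that the bracket is at most one. If $s\le\beta$, this follows from $v\le M$ and (3). If $s>\beta$, then $v\le\beta M/s$, so the logarithm of the bracket is at most

$$F(s)=\log\beta+(r-1)\log s+\beta M(1/s-1).$$

The function $F$ is convex in $\log s$. Also $F(\beta)\le0$ by (3), and $F(1)=\log\beta<0$. Hence $F\le0$ on $[\beta,1]$. ■

**Lemma 6** (Time spent above a level). *For all $y>0$,*

$$G(y):=\sup_x\sum_{t\ge0}\mathbb P_x(Z_t>y)\le Ky^{-k}.$$

*Proof.* Markov's inequality gives $G(y)\le1/((1-\beta)y)$, which settles $y\le1$.

Let $y>1$, and let $t^*\ge1$ be the first time at which $Z_t>y$. If $t^*<\infty$, then $\beta\rho_{t^*-1}>1$. Since $\rho\le e^{C}\le e^M$, we get

$$C(x_{t^*-1})>\log(1/\beta),\qquad Z_{t^*-1}\ge e^{-M}y,\qquad Z_{t^*}\le e^My.$$

The supermartingale of Lemma 5 starts below $M$ and has then reached $e^{-kM}y^k\log(1/\beta)$. Lemma 10(i) gives $\mathbb P_x(t^*<\infty)\le Ky^{-k}$.

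By the strong Markov property and Markov's inequality, the expected number of times $t\ge t^*$ with $Z_t>y$, given the past at $t^*$, is at most $\sum_{i\ge0}\beta^iZ_{t^*}/y\le e^M/(1-\beta)$. ■

*Proof of Theorem 1(a) and (b).* Step 1. On the stationary process, let $Z^{(t)}=\beta^t\rho_{-t}\cdots\rho_{-1}$. For $j\in\mathbb Z$, let $Y_j$ count the $t\ge0$ with $Z^{(t)}\in(2^j,2^{j+1}]$. By (4) and stationarity,

$$\int|\lambda|g\,d\pi\le\int Rg\,d\pi=\mathbb E\Big[g(x_0)\sum_tZ^{(t)}\Big]\le\sum_j2^{j+1}\,\mathbb E[g(x_0)Y_j].$$

Step 2. We bound the moments of $Y_j$ by Khas'minskii's argument. For an integer $n\ge1$, $\mathbb EY_j^n$ is at most $n!$ times the sum, over $t_1\le\dots\le t_n$, of the probability that every $Z^{(t_i)}$ lies in $(2^j,2^{j+1}]$.

The times $t_i$ cut the periods $-t_n,\dots,-1$ into $n$ consecutive blocks, some possibly empty. On this event the product of $\beta\rho$ exceeds $1/2$ on each of the first $n-1$ blocks and exceeds $2^j$ on the last. Shift the first block to start at time zero. Sum over the block lengths from last to first, using the Markov property. This gives

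$$\mathbb EY_j^n\le n!\,G(1/2)^{n-1}G(2^j)\le K2^{-jk}.$$

Step 3. Let $\bar g=\int g\,d\pi$, which we may assume is positive, and put $y=\bar g^{-1/k}$. Fix an integer $n>k$. Use $g\le1$ for $2^j>y$, and Hölder's inequality for $2^j\le y$:

$$\int Rg\,d\pi\le K\sum_{2^j>y}2^{j(1-k)}+K\bar g^{1-1/n}\sum_{2^j\le y}2^{j(1-k/n)}\le K\bar g^{1-1/k}=K\bar g^{1/r}.$$

Taking $g=1\{|\lambda|>y\}$ for arbitrary $y>0$ gives the tail bound. This proves (a).

Step 4. Let $\ell'=\ell/(\ell-1)\in(1,k)$ and fix $b\in(\ell',k)$. Lemma 6 gives $\sup_{x,t}\mathbb E_xZ_t^b\le K$. Interpolating with $\mathbb E_xZ_t=\beta^t$ gives $\mathbb E_xZ_t^{\ell'}\le K\beta^{ct}$. By Hölder's inequality,

$$|\beta^tQ^tg(x)|\le K\beta^{ct}\big(\mathbb E_x|g(x_t)|^\ell\big)^{1/\ell}.$$

Take $L^\ell(\pi)$ norms, use stationarity, and sum over $t$. This proves (b). ■

For the next three proofs, let $h(x)$ be the Hellinger distance between the conditional laws of $(a,x')$ given $x$ under $P$ and $\widehat P$. Put

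$$\Delta=C-\widehat C,\qquad d_a=\beta(f_aC-\widehat f_a\widehat C),\qquad \bar\xi(x)=\mathbb E[\widehat\xi(z)|x].$$

These functions, as well as $\rho,\widehat\rho,\xi,\widehat\xi$, are bounded by $K$. Lemma 9, applied to the joint laws and to the conditional laws, gives

$$\int h^2\,d(\pi+\widehat\pi)\le8\delta^2,\qquad \sum_a(p_a+\widehat p_a)\big((f_a-\widehat f_a)g\big)^2\le K\|g\|_\infty^2h^2. \tag{9}$$

**Lemma 7** (Second-order effect of the first stage). *The following hold at every state.*

*(i) $\Delta\le K\widehat Rh$ and $-\Delta\le KRh$.*

*(ii) $\Delta=\widehat R(\bar\xi+\omega)$, where $|\bar\xi|\le Kh$ and $|\omega|\le K(h^2+\Delta^2+\widehat Q\Delta^2)$.*

*Proof.* Multiplying (2) by $e^{\widehat C}$ gives

$$e^{-\Delta}=\sum_ap_a\widehat\rho_a\,e^{-d_a}. \tag{10}$$

Step 1. Replacing $p$ by $\widehat p$ changes the right side of (10) by at most $Kh$. Hence $\sum_a\widehat q_ae^{-d_a}\le e^{-\Delta}(1+Kh)$, and Jensen's inequality gives $\Delta\le\sum_a\widehat q_ad_a+Kh$. Now

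$$d_a=\beta\widehat f_a\Delta+\beta(f_a-\widehat f_a)C. \tag{11}$$

By (9) and $\widehat q\le e^M\widehat p$, we obtain $\Delta\le\beta\widehat Q\Delta+Kh$. Iterating proves the first half of (i). Exchanging the two models proves the second.

Step 2. Expand both sides of (10), and write $d_a=\beta(f_a-\widehat f_a)\widehat C+\beta f_a\Delta$. This gives

$$\Delta=\bar\xi+\beta\,\mathbb E[\widehat\rho\,\Delta(x')|x]+O\Big(\Delta^2+\sum_ap_a\widehat\rho_ad_a^2\Big).$$

By Lemma 9(i),

$$\big|\mathbb E[\widehat\rho\,\Delta(x')|x]-\widehat Q\Delta\big|\le Kh(\widehat Q\Delta^2)^{1/2}+Kh^2\le K(h^2+\widehat Q\Delta^2).$$

By Lemma 9(ii), (11) and (9),

$$\sum_ap_a\widehat\rho_ad_a^2\le2\sum_a\widehat q_ad_a^2+Kh^2\le K(h^2+\widehat Q\Delta^2).$$

So $\Delta=\bar\xi+\omega+\beta\widehat Q\Delta$, with $\omega$ as claimed. Finally, $|\bar\xi|\le Kh$ because $\widehat\xi$ is bounded and has conditional mean zero under $\widehat P$. ■

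*Proof of Theorem 2.* Theorem 1(a) and (b) apply to both $P$ and $\widehat P$.

Step 1. Bound on the remainder. Fix $\ell$ with $\max(2,r)<\ell<2r$. Since $h$ is bounded, (9) gives $\int h^\ell\,d(\pi+\widehat\pi)\le K\delta^2$. Lemma 7(i) and Theorem 1(b) give

$$\int\Delta_+^\ell\,d\widehat\pi+\int\Delta_-^\ell\,d\pi\le K\delta^2.$$

By Lemma 9(ii), the same bounds hold with the two measures exchanged. Therefore

$$\int|\Delta|^\ell\,d(\pi+\widehat\pi)\le K\delta^2,\qquad \|\Delta\|_{L^2(\pi+\widehat\pi)}\le K\delta^{1/r}. \tag{12}$$

By Jensen's inequality, $\widehat\rho\le e^M$ and the stationarity of $\widehat\pi$,

$$\int(\widehat Q\Delta^2)^{\ell/2}d\widehat\pi\le e^M\int|\Delta|^\ell d\widehat\pi.$$

Hence $\int|\omega|^{\ell/2}d\widehat\pi\le K\delta^2$. Apply Theorem 1(a) to the level sets of the bounded function $|\omega|$. Since $\ell<2r$,

$$\int|\widehat\lambda\omega|\,d\widehat\pi\le K\int_0^K\widehat\pi(|\omega|>y)^{1/r}dy\le K\delta^{2/r}\int_0^Ky^{-\ell/(2r)}dy\le K\delta^{2/r}. \tag{13}$$

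Step 2. Bound on the clipping error. Theorem 1(a) and the definition of $T$ give

$$T\le K\delta^{-2/k},\qquad T\delta^2\le K\delta^{2/r},\qquad \int|\widehat\lambda-\widetilde\lambda|\,d\widehat\pi\le K\delta^{2/r}. \tag{14}$$

Step 3. Bound on the bias. By (5) in the model $\widehat P$ and Lemma 7(ii), $\int w\Delta\,d\widehat\pi=\int\widehat\lambda(\bar\xi+\omega)\,d\widehat\pi$. Thus

$$\mathbb E\widehat m-\theta_0=\int\widetilde\lambda\bar\xi\,d(\pi-\widehat\pi)+\int(\widetilde\lambda-\widehat\lambda)\bar\xi\,d\widehat\pi-\int\widehat\lambda\omega\,d\widehat\pi-\int w\Delta\,d(\pi-\widehat\pi).$$

The first term is at most $KT\delta^2$ in absolute value, by Lemma 9(i), $|\bar\xi|\le Kh$ and (9). The second and third are bounded in (14) and (13). The fourth is at most $K\delta^{1+1/r}$, by Lemma 9(i) and (12). So

$$|\mathbb E\widehat m-\theta_0|\le K\delta^{2/r}. \tag{15}$$

Step 4. Bound on the variance. By Lemma 9(ii),

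$$\mathbb E\widehat m^2\le K\Big(1+\int\widetilde\lambda^2d\widehat\pi+\delta^2T^2\Big).$$

Integrate the tail bound of Theorem 1(a) up to $T$. The right side is at most $K$ if $k>2$, at most $K\log(1/\delta)$ if $k=2$, and at most $K\delta^{2-4/k}$ if $k<2$. In the last case, $1/N\le\delta^2$ gives $\delta^{2-4/k}/N\le\delta^{4/r}$. Combining this with (15) proves the theorem. ■

*Proof of Theorem 3.* Here $r<2<k$, and the bias (15) is $o(N^{-1/2})$.

Step 1. Convergence of $\widehat\xi$. Since $\rho=\widehat\rho\,e^{\Delta-d_a}$,

$$|\widehat\rho-\rho|+|\widehat\xi-\xi|\le K\big(|\Delta(x)|+|\Delta(x')|+|d_a(x)|\big).$$

Write $d_a=\beta f_a\Delta+\beta(f_a-\widehat f_a)\widehat C$. By (9), (12) and stationarity, the right side has $L^2(P)$ norm at most $K\delta^{1/r}$. With (9) and Lemma 9(i), this also gives

$$\|(Q-\widehat Q)g\|_{L^2(\pi)}\le K\delta^{1/r}\|g\|_\infty. \tag{16}$$

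Step 2. Convergence of $\widetilde\lambda$. For $|g|\le1$, (5) gives

$$\int(\lambda-\widetilde\lambda)g\,d\pi=\int w(R-\widehat R)g\,d\pi+\int w\widehat Rg\,d(\pi-\widehat\pi)+\int(\widehat\lambda-\widetilde\lambda)g\,d\widehat\pi+\int\widetilde\lambda g\,d(\widehat\pi-\pi).$$

Since $R-\widehat R=\beta R(Q-\widehat Q)\widehat R$, the first term is $O(\delta^{1/r})$ by (16) and Theorem 1(b) with $\ell=2$. The other three are $O(\delta)$ by Lemma 9(i), (14) and $\int\widehat\lambda^2d\widehat\pi\le K$. So $\|\widetilde\lambda-\lambda\|_{L^1(\pi)}\le K\delta^{1/r}$.

Fix $b\in(2,k)$. Theorem 1(a) gives $\int|\lambda|^bd\pi\le K$. With Lemma 9(ii) and (14), it also gives $\int|\widetilde\lambda|^bd\pi\le K+2\delta^2T^b\le K$. By interpolation, $\widetilde\lambda-\lambda\to0$ in $L^2(\pi)$ uniformly.

Step 3. Proof of (a). We have

$$\widehat m-m=-w\Delta+(\widetilde\lambda-\lambda)\widehat\xi+\lambda(\widehat\xi-\xi).$$

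By Steps 1 and 2 and Hölder's inequality, $\mathbb E(\widehat m-m)^2\to0$ uniformly. Chebyshev's inequality and (15) give (7). Since $\mathbb E|m|^b\le K$, the law of large numbers for $m^2$ and Lyapunov's central limit theorem hold uniformly. The remaining claims follow.

Step 4. A one-period inequality. Let $B=2/(1-M_0)$ and $\Phi(y)=By-y^2$, which is nonnegative on $[0,M_0]$. Let $\Sigma(x)=\mathbb E[\xi^2|x]$. We claim that

$$\Sigma(x)+\beta\,\mathbb E[\rho^2\Phi(C(x'))|x]\le\Phi(C(x)). \tag{17}$$

In the notation of Lemma 5,

$$1+\Sigma(x)=\sum_aq_a\rho_a\big(1+\beta^2\operatorname{Var}(C(x')|x,a)\big).$$

Since $\beta^2\le\beta$,

$$\beta^2\operatorname{Var}(C(x')|x,a)+\beta f_a\Phi(C)\le\Phi(y_a).$$

By (8), one plus the left side of (17) is at most $e^v\sum_aq_a\psi(y_a)$, where $\psi(y)=e^{-y}(1+\Phi(y))$. On $[0,M_0]$, the derivative

$$\psi'(y)=e^{-y}\big(B(1-y)+(1-y)^2-2\big)$$

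is positive and decreasing. So Jensen's inequality and (8) bound the sum by $e^v\psi(v)=1+\Phi(v)$. This proves (17).

Step 5. Proof of (b). Apply Jensen's inequality to (4), use stationarity, and iterate (17):

$$\mathbb E\lambda^2\xi^2\le\frac1{1-\beta}\sum_t\beta^t\,\mathbb E\big[(\rho_0\cdots\rho_{t-1})^2\Sigma(x_t)\big]\le\frac{\mathbb E\Phi(C)}{1-\beta}\le\frac{B\,\mathbb EC}{1-\beta}.$$

Finally, $\sigma^2=\operatorname{Var}(wC)+\mathbb E\lambda^2\xi^2$ and $\operatorname{Var}(wC)\le\mathbb EC$. ■

The lower bounds use a chain of increasingly rare states, as in Hu and Wager (2023) and Liu (2026). We combine it with random signs, as in Robins et al. (2009) and Balakrishnan et al. (2023).

Let $s$ attain the supremum in (3), and put $\nu=s/\beta\in(0,1]$. Then

$$\nu e^{-M(1-s)}=s^r. \tag{18}$$

Set $\eta_j=\beta M/(j+1)^2$, $p_*=e^{-(1-\beta)M}$, $\bar p=(1+p_*)/2$ and $\varepsilon=(1-p_*)/4$.

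Fix $L\in\{1,2,\dots,\infty\}$. The states are rungs $j$ and rest states $o_j$ for $0\le j<L$. If $L<\infty$ there is also a finite set $D$, which we call rung $L$. Action 1, the action to be banned, sends every state to rung 0. Action 0 works as follows.

- From rung $j<L$ it leads to rung $j+1$ with probability $\nu$, and to $o_j$ otherwise. Entry into $D$ is uniform.
- From $o_j$ it leads to $o_j$.
- From $D$ it leads to rung 0.

The CCPs are

$$p(0|j)=e^{-M+\beta(\nu M+(1-\nu)\eta_j)},\qquad p(0|o_j)=e^{-(1-\beta)\eta_j},\qquad p(0|x)\in[\bar p-\varepsilon,\bar p+\varepsilon]\ \text{ for } x\in D.$$

**Lemma 8** (Ladder models). *These models belong to $\mathcal M$. The stationary law $\pi$ and the measure $\mu=\pi R$ do not depend on the CCPs on $D$, and $\mu$ is uniform on $D$. Moreover $\pi(0)\ge c$, and for every rung $j$,*

$$s^{rj}\le\pi(j)/\pi(0)\le e^{2M}s^{rj},\qquad \mu(j)\ge\pi(0)s^j.$$

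*Proof.* Here $Q=f_0$, and (2) reads $C=-\log p(0|\cdot)+\beta f_0C$. The function equal to $M$ on the rungs and to $\eta_j$ at $o_j$ is a supersolution. So $0\le C\le M$. The utility $u(x,a)=\log p(a|x)+C(x)-\beta f_aC(x)$ generates the model, with $u(x,0)=0$ and $V=C$.

Both actions lead from $D$ to rung 0, so $\pi$ and $\mu$ do not involve the CCPs on $D$. By (18), the balance equations are

$$\pi(j+1)=\pi(j)\,s^re^{\beta(1-\nu)\eta_j},\qquad \pi(o_j)\big(1-e^{-(1-\beta)\eta_j}\big)=\pi(j)p(0|j)(1-\nu).$$

Since $\sum_j\eta_j\le2M$, the first equation gives the bounds on $\pi(j)/\pi(0)$. The second gives $\pi(o_j)\le K(j+1)^2\pi(j)$. Summing over states shows that the total mass is at most $K\pi(0)$, so $\pi$ exists and $\pi(0)\ge c$.

The direct path from rung 0 to rung $j$ contributes $\pi(0)(\beta\nu)^j=\pi(0)s^j$ to $\mu(j)$. ■

*Proof of Theorem 1(c).* Take $L=\infty$. By (5) and Lemma 8,

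$$\lambda(j)=\mu(j)/\pi(j)\ge e^{-2M}s^{-(r-1)j},\qquad \pi(j)\ge cs^{rj}.$$

For $y\ge1$, take the first $j$ at which this lower bound on $\lambda(j)$ exceeds $y$. Then $\pi(\lambda>y)\ge\pi(j)\ge cy^{-k}$. ■

*Proof of Theorem 4.* Step 1. The models. Let $L$ be the least integer with $2e^{2M}s^{rL}\le\delta^2$. Then $L\ge1$, $2\pi(D)\le\delta^2$ and $\mu(D)\ge c\delta^{2/r}$.

Let $D$ consist of $I=N^3$ pairs of states. Under $\widehat P$, let $p(0|x)=\bar p$ on $D$. For $\kappa\in\{-1,1\}^I$, let $P_\kappa$ assign $\bar p+\kappa_i\varepsilon$ and $\bar p-\kappa_i\varepsilon$ to the two states of pair $i$. All these models share $\pi$ and $f$, and $H^2(P_\kappa,\widehat P)\le2\pi(D)\le\delta^2$.

Step 2. Separation. Since $\theta_0=-\int\log p(0|x)\,d\mu$, for every $\kappa$,

$$\theta_0(P_\kappa)-\theta_0(\widehat P)=-\tfrac12\,\mu(D)\log\big(1-\varepsilon^2/\bar p^2\big)=:\gamma\ge c\delta^{2/r}.$$

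Step 3. Indistinguishability. Draw $\kappa$ uniformly. The current states $x_1,\dots,x_N$ have the same law under every model. If no two of them lie in the same pair, averaging over $\kappa$ gives exactly the conditional law of the sample under $\widehat P$. The total variation distance between $\widehat P^N$ and the mixture of the $P_\kappa^N$ is therefore at most

$$N^2/(2I)=1/(2N).$$

By Lemma 10(ii), any estimator has error at least $\gamma/2$ with probability at least $1/4$ under one of these models.

Step 4. Proof of (a). For the term $N^{-1/2}$, take a single state and compare $p(0)=\bar p$ with $p(0)=\bar p+cN^{-1/2}$. For small $c$, both models lie in $\mathcal M$ and $H\le N^{-1/2}/2$. The values $\theta_0=-\log p(0)/(1-\beta)$ differ by a constant multiple of $N^{-1/2}$. Apply Lemma 10(ii), and use whichever of the two examples gives the larger bound.

Step 5. Proof of (b). Along a subsequence, $\sqrt N\gamma$ is bounded away from zero. Suppose $\widetilde\theta$ satisfies (7) uniformly. Then the law of $\sqrt N(\widetilde\theta-\theta_0)$ is uniformly close, in the Lévy metric, to a centered normal law with variance at most $K$.

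Hence, for some $c_1>0$, the event $\{\widetilde\theta>\theta_0(\widehat P)+\gamma/2\}$ eventually has probability below $1/2-c_1$ under $\widehat P$ and above $1/2+c_1$ under every $P_\kappa$. This contradicts Step 3.

Step 6. Proof of (c). Choose $L$ as in Step 1 with $\delta=N^{-1/2}/2$, and let $D$ be a single state. There are $O(\log N)$ states. Compare $p(0|D)=\bar p$ with $p(0|D)=\bar p-\varepsilon$. The Hellinger distance is at most $N^{-1/2}/2$, and the values of $\theta_0$ differ by at least $c\mu(D)\ge cN^{-1/r}$. Apply Lemma 10(ii). ■

*Proof of Remark 2.* Lift the ban at the rest states and set $p(0|o_j)=1/2$. Let both actions lead from $o_j$ to rung 0 with probability

$$\zeta_j=\frac{(1-\beta)\eta_j}{\beta(M-\eta_j)}\in\Big[\frac{c}{(j+1)^2},\,1\Big],$$

and to $o_j$ otherwise. Equation (2) is still linear, now with no flow cost at $o_j$. The same function is a supersolution, because $\beta(\zeta_jM+(1-\zeta_j)\eta_j)=\eta_j$. The bound $\pi(o_j)\le K(j+1)^2\pi(j)$ still holds.

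So the bounds of Lemma 8 and the proof of Theorem 4 carry over, and all CCPs now lie in $[c,1-c]$. ■

## 4 Auxiliary statements

**Lemma 9** (Hellinger inequalities). *Let $P_1,P_2$ be probability laws at Hellinger distance $H$, and let $F$ be bounded.*

*(i) $|P_1F-P_2F|\le2H(P_2F^2)^{1/2}+H^2\|F\|_\infty$, and also $|P_1F-P_2F|\le2H\|F\|_\infty$.*

*(ii) If $F\ge0$, then $P_1F\le2P_2F+2H^2\|F\|_\infty$.*

*(iii) For laws on a product space, the first marginals are within distance $H$. The squared distance between the conditional laws has mean at most $4H^2$ under either first marginal.*

*Proof.* Put $U=\sqrt{dP_1}-\sqrt{dP_2}$. Part (i) follows from the Cauchy–Schwarz inequality and

$$dP_1-dP_2=2U\sqrt{dP_2}+U^2=U\big(\sqrt{dP_1}+\sqrt{dP_2}\big).$$

Part (ii) follows from $dP_1\le2\,dP_2+2U^2$.

The first claim of (iii) is the data-processing inequality. For the second, combine the marginal of $P_1$ with the conditional law of $P_2$. The resulting law is within $H$ of $P_2$, hence within $2H$ of $P_1$. The case of the other marginal is symmetric. ■

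**Lemma 10** (Maximal and testing inequalities).

*(i) A nonnegative supermartingale $X_t$ satisfies $\mathbb P(\sup_tX_t\ge y)\le\mathbb EX_0/y$.*

*(ii) For any laws $P_1,P_2$ and any event $A$, $P_1(A)+P_2(A^c)\ge1-\mathrm{TV}(P_1,P_2)$. Moreover, $\mathrm{TV}(P_1^N,P_2^N)\le\sqrt N\,H(P_1,P_2)$.*

*Proof.* Part (i) is Ville's inequality. For (ii), see Tsybakov (2009, Chapter 2). ■

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., Newey, W., and Semenova, V. (2019). Inference on average welfare with high-dimensional state space. arXiv:1908.09173. Later versions are titled *Welfare analysis in dynamic models*.

Hao, G.-Y., van der Laan, L., Bibaut, A., and Kallus, N. (2026). Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834.

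Hotz, V. J. and Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60(3):497–529.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51(4):1561–1585.

Kalouptsidi, M., Scott, P. T., and Souza-Rodrigues, E. (2021). Identification of counterfactuals in dynamic discrete choice models. *Quantitative Economics*, 12(2):351–403.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248.

Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4(3):309–318.

Liu, A. (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

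Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L., Bibaut, A., and Kallus, N. (2025). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.
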